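# An Additive Sample Bound for Strictly Feasible Distributed Uncertain Convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**—A network of $n$ processors must agree on a point of $\mathbb R^d$ that violates the uncertain convex constraint of each processor with probability at most $\varepsilon_0$, with confidence $1-\delta/n$ per processor. Each processor samples its own constraint, and the robust feasible set fills at least a fraction $e^{-\Lambda}$ of a known ellipsoid. The general sample bounds of existing methods contain the product $nd$ or $n\Lambda$. We give a cutting-plane algorithm that draws $O((\Lambda+n\ln(n/\delta))/\varepsilon_0)$ samples in expectation over the whole network. It runs on directed, uniformly jointly strongly connected graphs whose nodes have identifiers and count rounds. We also prove a lower bound for all algorithms that learn the constraints only by sampling, for $\varepsilon_0,\delta\le1/16$. It matches the upper bound within a constant factor when $\Lambda=O(d+n\ln(n/\delta))$, and within $O(\ln d)$ when $\Lambda\le d\sqrt n\ln d$. Without a bound on $\Lambda$, $\Omega(d\sqrt n/\varepsilon_0)$ samples are necessary.

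## I. INTRODUCTION

In many networked problems each agent holds a private convex constraint that depends on uncertain data. When this dependence has no useful structure, the constraint is enforced on random samples. Each sample may require a measurement or a simulation, so the total number of samples is a basic cost.

Chamanbaz, Notarstefano and Bouffanais [1] proposed a distributed ellipsoid algorithm for this setting. Let $\Lambda$ be the logarithm of the ratio between the volume of the initial ellipsoid and that of a ball inside the feasible set. Their main theorem allows up to $2(d+1)\Lambda$ updates per node and proves agreement in finite time. Its proof shows that node $i$ has violation probability at most $\varepsilon_i$ with confidence $1-\delta_i$, and then adds these guarantees. As in the related constraints consensus method [2], a node draws new samples whenever its candidate changes. For $\varepsilon_i=\varepsilon_0$, one verification per node for each permitted update already gives a budget of order at least $nd\Lambda/\varepsilon_0$. Better cutting planes, whose distributed use is known [3], reduce this to order $n\Lambda/\varepsilon_0$, up to logarithms.

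The scenario approach [4] gives the same node-wise guarantees with $O((d+\ln(1/\delta_i))/\varepsilon_i)$ samples at each node [5], [6]. Unless the constraints have special structure [5], the total is of order at least $nd/\varepsilon_0$.

Collaborative learning [7]–[10] achieves sample sizes that are additive in the number of agents and the dimension, up to logarithms. For error probabilities, however, these methods return a vote or a random mixture of hypotheses. Here the output has to be a single point.

This paper makes two contributions.

1. We obtain the guarantees of [1] while node $i$ draws $N_i$ samples, where
$$\sum_i\varepsilon_i\,\mathbb E N_i=O\Big(\Lambda+\sum_i\ln\frac1{\delta_i}\Big).$$
For equal levels this replaces the term $nd$ of the scenario approach by $\Lambda$. With outer and inner radii $R$ and $r$ we have $\Lambda=d\ln(R/r)$, so that term decreases by the factor $n/\ln(R/r)$.
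2. For equal accuracy levels and sampling access, we prove a lower bound containing the term $\min\{\Lambda/\ln d,\ d\sqrt n\}/\varepsilon_0$. Conditioning plays no role in the scenario bound for one constraint, but it does affect the sample complexity of a network.

To our knowledge both results are new. The comparison with the scenario approach and the lower bound concern node-wise guarantees. We claim no optimality when only the probability of violating at least one constraint is prescribed; see [6] for that question.

The algorithm lets a node keep its samples until it supplies a cut that the network adopts. Testing successive candidates on samples is classical [11], [12], and an additive bound for one distribution appears in [13]. Reusing a test set that rarely influences the computation is an idea from adaptive data analysis [14]. We combine it with tests of increasing size, which bring the amortized cost of a cut down to $O(1/\varepsilon_i)$. The lower bound hides a chain of subproblems at decreasing scales, a pattern also used for communication lower bounds in [15].

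Section II states the problem and Section III the algorithm. Section IV contains the analysis, Section V the lower bound, and Section VI the questions left open.

## II. PROBLEM FORMULATION AND PRELIMINARIES

Let $n,d\ge2$. In round $t$, the nodes $1,\dots,n$ send messages along a set $\mathcal E(t)$ of directed edges.

**Assumption 1 (Network):** For some integer $L$, the union of any $L$ consecutive edge sets is strongly connected. Every node knows its index, $n$ and $L$, and counts rounds from a common start.

The iteration in [1] uses neither indices nor a common start. Remark 2 explains how to dispense with the round counter.

Node $i$ holds the sets $\Theta_i(q)=\{\theta\in\mathbb R^d:f_i(\theta,q)\le0\}$, where $q\in\mathbb Q$ has law $\mathbb P$. It can draw independent samples of $q$.

**Assumption 2 (Convexity):** Every $\Theta_i(q)$ is convex. Given $\theta\notin\Theta_i(q)$, node $i$ can compute a vector $g_i(\theta,q)\ne0$ with $\langle g_i(\theta,q),\theta'-\theta\rangle\le0$ for all $\theta'\in\Theta_i(q)$. The maps $f_i$ and $g_i$ are measurable.

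The nodes share an ellipsoid $\mathbf E$ and a number $\Lambda\ge1$. The robust feasible set is
$$\Theta=\{\theta\in\mathbf E:\theta\in\Theta_i(q)\text{ for all }i\text{ and }q\}.$$
We call the problem *strictly feasible* if
$$\operatorname{Vol}(\Theta)\ge e^{-\Lambda}\operatorname{Vol}(\mathbf E).\tag{1}$$
This covers the inscribed-ball condition of [1].

The violation probability of node $i$ is $V_i(\theta)=\mathbb P\{q:\theta\notin\Theta_i(q)\}$. Given $\varepsilon_i,\delta_i\in(0,1)$, the goal is a common point $\theta_{\rm sol}$ with
$$\Pr\{V_i(\theta_{\rm sol})>\varepsilon_i\}\le\delta_i,\qquad i=1,\dots,n.\tag{2}$$

Throughout, $|\cdot|$ is the Euclidean norm and $C$ denotes absolute constants. We use the Chernoff bound
$$\Pr\{Z\le\tau\}\le\exp\Big(-\frac{(\mu-\tau)^2}{2\mu}\Big),\qquad 0\le\tau<\mu\le\mathbb EZ,\tag{3}$$
which holds for binomial and for hypergeometric $Z$ [16].

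## III. DISTRIBUTED CUTTING-PLANE METHOD WITH STORED SAMPLES

The algorithm works in phases. In each phase all nodes test one candidate, and the network adopts at most one cut. Candidates are centroids, for which the following result of Grünbaum [17] applies.

**Theorem 1:** A halfspace whose boundary passes through the centroid of a convex body contains between $1/e$ and $1-1/e$ of its volume.

Accordingly, set
$$K=\Big\lfloor\frac{\Lambda}{\ln(e/(e-1))}\Big\rfloor+1,\qquad 3\le K\le2.2\Lambda+1.$$

Node $i$ stores one *batch* of samples at each of several *levels*. To define them, start from $\max\{256,\,8\ln(K/\delta_i)\}$ and take square roots until the value lies in $[256,256^2)$. List the values as $\lambda_1<\dots<\lambda_H$, so that $\lambda_{h+1}=\lambda_h^2$ and $\lambda_H$ is the starting value. Put
$$m_h=\lceil\lambda_h/\varepsilon_i\rceil,\qquad \tau_h=\lambda_h/2-\lambda_h^{3/4}>0.\tag{4}$$
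We suppress the dependence of these quantities on $i$.

A batch of level $h$ consists of $m_h$ independent samples. It *alarms* at $\theta$ if $f_i(\theta,q)>0$ for at least $\tau_h$ of its samples. Otherwise it is *silent*.

---

**Algorithm 1** Distributed Cutting Planes with Stored Samples (node $i$)

**Input:** $f_i,\varepsilon_i,\delta_i,\mathbf E,\Lambda$

**Output:** $\theta_{\rm sol}$, or "not strictly feasible"

**Initialization:** Set $\mathbf P_1=\mathbf E$ and $k_i=0$. Draw one batch at each level.

**Evolution:** For $s=1,\dots,K$:

(i) **Verification:** Let $\theta_s$ be the centroid of $\mathbf P_s$. If some batch alarms at $\theta_s$, take the lowest such level $h$ and its first violated sample $q$. Form the report $(i,g_i(\theta_s,q))$.

(ii) **Communication:** For $(n-1)L$ rounds, transmit the report of smallest index seen in this phase, if any.

(iii) **Update:**
- If no report was seen, **return** $\theta_{\rm sol}=\theta_s$.
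- Otherwise let $(j,g)$ be the report of smallest index, and set $\mathbf P_{s+1}=\{\theta\in\mathbf P_s:\langle g,\theta-\theta_s\rangle\le0\}$.
- **Only if** $j=i$, increase $k_i$ by one and redraw the batches of levels $1,\dots,h$.

After $K$ cuts, **return** "not strictly feasible".

---

A node whose report is not adopted keeps all its samples, even if some are violated.

**Remark 1 (Communication and computation):** A message holds $d$ numbers and an index, against $d+d(d+1)/2$ numbers in [1]. Exact centroids are expensive. However, the probabilistic analysis uses only two facts: candidates are determined by past cuts, and there are at most $K$ phases. For outer and inner radii $R$ and $r$, Vaidya's method [18] can therefore be substituted, with polynomial arithmetic cost and $K=O(d\ln(dR/r))$. Stored samples are evaluated again in every phase, so our additive bound counts samples and not evaluations of $f_i$.

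**Remark 2 (Asynchronous operation):** The round counter can be replaced by a handshake. Each message then also carries its phase number, the previous outcome, and $n$ bits marking the nodes whose verification it accounts for. A node closes a phase when all bits are set or when it hears from the next phase. No two nodes are more than one phase apart. Provided nodes keep relaying the final outcome, the candidates, samples and output are unchanged.

## IV. ANALYSIS OF THE DISTRIBUTED ALGORITHM

The next theorem is our counterpart of [1, Theorem 2]. Its first two statements follow from standard arguments. The main point is that the last two hold together.

**Theorem 2 (Convergence, robustness and sample size):** Let Assumptions 1 and 2 hold. Put $\varepsilon=\sum_i\varepsilon_i$ and $\delta=\sum_i\delta_i$, and suppose $\delta\le1$. Algorithm 1 has the following properties.

(i) The number of updates in the whole network satisfies $\sum_ik_i\le K$. If the output is "not strictly feasible", then (1) is false.

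(ii) All nodes stop together, with the same output, within $K(n-1)L$ rounds. Under (1), the output is a point $\theta_{\rm sol}$.

(iii) Under (1), the guarantees (2) hold. Consequently, with probability at least $1-\delta$,
$$\mathbb P\Big\{q:\theta_{\rm sol}\notin\bigcap_{i=1}^n\Theta_i(q)\Big\}\le\varepsilon.$$

(iv) The number $N_i$ of samples drawn by node $i$ satisfies
$$\mathbb EN_i\le\frac C{\varepsilon_i}\Big(\mathbb Ek_i+\ln\frac K{\delta_i}\Big),\tag{5}$$
and
$$\sum_{i=1}^n\varepsilon_i\,\mathbb EN_i\le C\Big(\Lambda+\sum_{i=1}^n\ln\frac1{\delta_i}\Big).\tag{6}$$

*Proof:*

**Proof of the first two statements.** Consider the nodes that know the smallest report of a phase. By Assumption 1, this set gains a member in every $L$ rounds until it contains all nodes. Hence all nodes make the same decision in step (iii), and only one counter $k_i$ increases per cut.

Every cut preserves $\Theta$. By Theorem 1, after $K$ cuts
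$$\operatorname{Vol}(\Theta)\le(1-1/e)^K\operatorname{Vol}(\mathbf E)<e^{-\Lambda}\operatorname{Vol}(\mathbf E).$$
Both statements follow.

**Proof of the third statement.** Assign in advance an independent batch to each triple (node, level, phase). It is used if that node draws that level for first use in that phase. The run is a deterministic function of this array.

Order the pairs (node, level) lexicographically. In each phase the first alarming batch in this order supplies the cut, and we say that it *wins*.

To *mute* a batch means to run the algorithm while treating that batch as always silent. The muted run is independent of the contents of the batch. Moreover, it has the same candidates and draws as the true run up to the first phase in which that batch wins. Indeed, an alarm that does not win affects neither the cut nor any redraw.

Fix $i$ and $s$, and let $Y$ be the batch assigned to $(i,H,s)$. Let $\theta'$ be the point returned when $Y$ is muted. If the true run ends while $Y$ is stored, then $Y$ has never won. Thus $\theta_{\rm sol}=\theta'$, and $Y$ is silent at $\theta'$.

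Condition on $\theta'$ and suppose $V_i(\theta')>\varepsilon_i$. The number of violated samples in $Y$ is binomial with mean at least $\lambda_H$. Since $\tau_H\le\lambda_H/2$, (3) shows that $Y$ is silent with probability at most $e^{-\lambda_H/8}\le\delta_i/K$. Summing over $s\le K$ proves (2). The joint statement follows by a union bound over the nodes.

**Proof of the fourth statement.** Fix $i$. A win at a high level is expensive, so we show that it is usually preceded by many wins at the level below. In Steps 1 and 2, fix $h<H$ and write $\lambda=\lambda_h$. From (4),
$$2m_h\le m_{h+1}\le(\lambda+1)m_h.\tag{7}$$

*Step 1: two batches on a fixed sequence.* Let $\vartheta_1,\vartheta_2,\dots$ be a deterministic finite sequence of points. Let $X$ and $Y$ be independent batches of levels $h$ and $h+1$. We claim that
$$\Pr\{\exists u:\ Y\text{ alarms at }\vartheta_u,\ X\text{ is silent at }\vartheta_1,\dots,\vartheta_u\}\le e^{-\sqrt\lambda/4}.\tag{8}$$

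We use the usual symmetrization. Generate a pool of $m_h+m_{h+1}$ samples, and split it uniformly at random into $X$ and $Y$. Let $u_0$ be the first index at which at least $\tau_{h+1}$ pooled samples are violated. It depends only on the pool. On the event in (8), $u_0$ exists and $u_0\le u$, so $X$ is silent at $\vartheta_{u_0}$.

Given the pool, the number of samples of $X$ violated at $\vartheta_{u_0}$ is hypergeometric. By (7), its mean is at least
$$\frac{\lambda^2/2-\lambda^{3/2}}{\lambda+2}\ \ge\ \mu:=\frac\lambda2-\sqrt\lambda-1.$$
For $\lambda\ge256$ we have $\mu-\tau_h\ge\lambda^{3/4}/2$ and $2\mu\le\lambda$. Now (3) gives (8).

*Step 2: early wins.* Put $J_h=\lceil2\lambda+2\rceil\le3\lambda$. A win of a level-$(h+1)$ batch is *early* if node $i$ has had fewer than $J_h$ wins at level $h$ since that batch was drawn.

Condition on a history that leads to the drawing of a level-$(h+1)$ batch $Y$. Level $h$ is drawn at the same time. In the run with $Y$ muted, let $X_1,X_2,\dots$ be the successive level-$h$ batches of node $i$ from that time on. While $Y$ is stored, level $h$ is redrawn only after its own wins. Hence an early win of $Y$ occurs while some $X_j$ with $j\le J_h$ is stored.

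Fix $j$, and condition further on the muted run up to the moment just before $X_j$ is drawn, if that moment occurs. This reveals nothing about $X_j$ or $Y$. Continue with both batches muted. List the candidates of the subsequent phases in which no batch preceding $(i,h)$ in the order alarms. This list is independent of $(X_j,Y)$.

While both batches are stored, neither can win outside the listed phases. In a listed phase, $X_j$ wins whenever it alarms. So if $Y$ wins while $X_j$ is stored, the event in (8) occurs for this list. Therefore $Y$ wins early with conditional probability at most $J_he^{-\sqrt\lambda/4}$.

Level $h+1$ is drawn at most $1+k_i$ times. Its number $\pi_{h+1}$ of early wins thus satisfies
$$\mathbb E\pi_{h+1}\le3\lambda_he^{-\sqrt{\lambda_h}/4}\,(1+\mathbb Ek_i).\tag{9}$$

*Step 3: counting samples.* Let $\nu_h$ be the number of wins of node $i$ at level $h$. Successive batches of one level are stored during disjoint periods, so $\nu_{h+1}\le\nu_h/J_h+\pi_{h+1}$. By (7),
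$$m_{h+1}\nu_{h+1}\le\tfrac12m_h\nu_h+m_{h+1}\pi_{h+1}.$$
Summing over $h$ and using $\nu_1\le k_i$ gives
$$\sum_{h\le H}m_h\nu_h\le2m_1k_i+2\sum_{h<H}m_{h+1}\pi_{h+1}.$$

Drawing levels $1,\dots,h$ costs at most $2m_h$ samples, so $N_i\le2m_H+2\sum_hm_h\nu_h$. With $m_h\le2\lambda_h/\varepsilon_i$ and (9), we obtain
$$\varepsilon_i\mathbb EN_i\le4\lambda_H+8\lambda_1\mathbb Ek_i+48(1+\mathbb Ek_i)\sum_{h<H}\lambda_h^3e^{-\sqrt{\lambda_h}/4}.$$
The last sum is bounded by an absolute constant because $\lambda_h\ge256^h$. Also $\lambda_1<256^2$ and $\ln(K/\delta_i)\ge1$. This proves (5).

Finally, $\ln(K/\delta_i)\le K\delta_i+2\ln(1/\delta_i)$. Summing (5) and using $\sum_ik_i\le K$ and $\delta\le1$ gives (6). ∎

**Remark 3 (A version with small constants):** The levels serve to remove a logarithmic factor, and the constant in (5) is large. For moderate parameters it is better to store one batch of size $m=\lceil\ln(K/\delta_i)/\varepsilon_i\rceil$ that alarms at a single violation. Since $(1-\varepsilon_i)^m\le\delta_i/K$, statements (i)–(iii) hold with the same proof. In every run, $N_i\le(k_i+1)m$.

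## V. LOWER BOUND ON THE NUMBER OF SAMPLES

A *sampling algorithm* knows $n$, $d$, $\mathbf E$, $\Lambda$ and the probabilistic levels. It learns about the constraints only by choosing a node $i$ and receiving the entire function $f_i(\cdot,q)$ for a fresh sample $q$. This models an unknown law $\mathbb P$, with each node observing the part of the uncertainty that affects it. The algorithm may be centralized, adaptive and randomized, with unlimited computation. Algorithm 1 is of this type.

**Theorem 3 (Necessary sample size):** Let $n,d\ge2$, $\Lambda\ge1$, $\varepsilon_i=\varepsilon_0\le1/16$ and $\sum_i\delta_i\le1/16$. Suppose a sampling algorithm returns a point satisfying (2) on every instance that obeys Assumption 2 and (1). Then on some such instance
$$\sum_i\mathbb EN_i\ge\frac1{C\varepsilon_0}\Big(\sum_i\ln\frac1{\delta_i}+\min\{\Lambda,d\}+\min\Big\{\frac\Lambda{\ln d},\,d\sqrt n\Big\}\Big).\tag{10}$$

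*Proof:* It suffices to obtain each term on a separate instance. After an affine change of variables, $\mathbf E$ is the ball of radius $B=d^6$ about the origin. A sample is *blank* if its function is the constant $-1$, and *informative* otherwise. If samples are informative with probability $\alpha$, the expected number of informative samples is $\alpha$ times the expected number drawn.

Call $\theta$ *good* if $V_i(\theta)\le\varepsilon_0$ for all $i$. The output is good with probability at least $15/16$.

**Proof of the first two terms.** These arguments are standard in learning theory [19]. Let $\zeta>0$ be small enough for (1) to hold in the instances below.

First let all samples be blank. By symmetry, assume that the first output coordinate $\theta^{(1)}$ is nonpositive with probability at least $1/2$. With probability at least $1/4$, this happens and $N_i\le4\mathbb EN_i$. Now change node $i$ so that it produces the constraint $\theta^{(1)}\ge\zeta$ with probability $2\varepsilon_0$. The same runs become failures, so
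$$\tfrac14(1-2\varepsilon_0)^{4\mathbb EN_i}\le\delta_i,$$
where the expectation refers to the blank instance. Thus $\mathbb EN_i\ge\ln(1/\delta_i)/(C\varepsilon_0)$ for every $i$ on that instance.

Next let $m=\min\{d,\lfloor\Lambda\rfloor\}$, and choose independent uniform signs $s_1,\dots,s_m$. With probability $16\varepsilon_0$, node 1 produces $s_l\theta^{(l)}\ge\zeta$ for a uniform index $l\le m$. All other samples are blank. A good point violates at most $m/16$ of these constraints, so the output violates at most $m/8$ in expectation. Each unseen constraint is violated with conditional probability at least $1/2$. Hence at least $3m/4$ informative samples are drawn in expectation, which gives the second term.

**Proof of the third term.** Put $S_0=\min\{\sqrt n,\ \Lambda/(96d\ln d)\}$. We need a lower bound of order $dS_0/\varepsilon_0$. If $S_0<16$, the second term provides it. If $S_0>d/3$, then $dS_0\le3n$ and the first term provides it. In the remaining case set
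$$S=\lfloor S_0\rfloor\ge16,\qquad b=\lfloor d/(3S)\rfloor\ge1,\qquad D=Sb.$$
Then $d\ge48$ and $d/6\le D\le d/3$.

We use $S$ groups of $S$ nodes, and all remaining nodes are blank. Group $j$ determines the solution at the $j$th scale. To find it, the algorithm will have to identify one special node of the group, which resembles the others during its first $b$ informative samples.

*Step 1: a random instance.* The variables are
$$x=(x_1,\dots,x_S)\in(\mathbb R^b)^S,\qquad z_1,\dots,z_S\in\mathbb R^b,\qquad w_1,\dots,w_S\in\mathbb R.$$
They occupy $2D+S\le d$ coordinates, and the other coordinates are unused. Set
$$\rho=B^{-2},\qquad\sigma_j=B^{-3j},\qquad\eta=B^{-9S-4}.$$

Define finite sets by $\mathcal C_0=\{0\}$ and
$$\mathcal C_j=\mathcal C_{j-1}+\sigma_{j-1}\{0,\rho,\dots,1-\rho\}^D\subset\rho\sigma_{j-1}\mathbb Z^D.$$
All their points have norm at most $2\sqrt D\le d$. For $c\in\mathbb R^D$ define the affine functions
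$$\ell_{j,c}(\theta)=\frac{w_j-2\langle c,x\rangle+|c|^2}{\sigma_{j-1}^2}\quad(1\le j\le S),\qquad\ell_{0,0}\equiv\eta.$$

For each $1\le j\le S$ and $c\in\mathcal C_{j-1}$, choose an independent *entry*. It consists of the following independent uniform variables:

- an index $a^\star\in\{1,\dots,S\}$, called the *key*, the other indices being *decoys*;
- a vector $p=(p_1,\dots,p_S)\in[0,1)^D$;
- matrices $A_1,\dots,A_S\in[0,1]^{b\times D}$.

For a given entry write
$$v=\rho\lfloor p/\rho\rfloor,\qquad c^+=c+\sigma_{j-1}v\in\mathcal C_j,\qquad y=(x-c)/\sigma_{j-1},$$
where rounding is coordinatewise. Expanding the square gives
$$\ell_{j,c^+}=\ell_{j,c}-2\langle v,y\rangle+|v|^2.\tag{11}$$

The entries define the instance. A sample of node $a$ in group $j$ is informative with probability $4\varepsilon_0$. In that case it uses a fresh uniform unit vector $e\in\mathbb R^b$. It imposes
$$(|x|^2-w_j)/\sigma_{j-1}^2\le\rho^2\tag{12}$$
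and, for every $c\in\mathcal C_{j-1}$ with its own entry,
$$\langle e,\ z_j+y_a-p_a+\rho A_ay\rangle+\phi_a\le B^6\ell_{j-1,c},\tag{13}$$
where
$$\phi_a=\begin{cases}B^{-3}\ell_{j,c^+},&a=a^\star,\\ B^{-3}\ell_{j,c}-B^{-1},&a\ne a^\star.\end{cases}$$
The sampled function is the maximum of the left sides minus the right sides. It is convex.

Put $c_0=0$, and let $c_j$ be the point $c^+$ of the entry at $(j,c_{j-1})$. We call that entry the *true entry* of group $j$.

*Step 2: every instance satisfies (1).* We construct a point $\theta^*$ at which every inequality has slack at least $\eta$. Set the unused coordinates to zero and take $x^*=c_S$, so that $|x^*-c_j|\le d\sigma_j$. Choose $w_j^*$ so that $\ell_{j,c_j}(\theta^*)=\eta$. Then, for all $c$ and $j\ge1$,
$$\ell_{j,c}(\theta^*)=\eta+\frac{|x^*-c|^2-|x^*-c_j|^2}{\sigma_{j-1}^2}.\tag{14}$$
The left side of (12) is at most $d^2B^{-6}-\eta\le\rho^2-\eta$.

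At the true entry, $|y|\le d$ and $|y-p|\le dB^{-3}+\rho\sqrt D\le d\rho$. Since $A_a$ has operator norm at most $d$,
$$|y_a-p_a+\rho A_ay|\le2d^2\rho\quad\text{for all }a.$$
Choose $z_j^*$ so that the vector paired with $e$ in (13) vanishes for the key of the true entry. Then $|z_j^*|\le2d^2\rho\le1$.

At this entry the right side of (13) is $B^6\eta$. For the key, the left side is $B^{-3}\eta$. For a decoy, it is at most
$$4d^2\rho+B^{-3}(1+d^2)-B^{-1}\le0.$$

At any other entry, $j\ge2$ and $|c-c_{j-1}|\ge\rho\sigma_{j-2}=B\sigma_{j-1}$. Hence $|y|\ge B-d\ge2d$. By (14), the right side of (13) is at least
$$B^6\eta+|y|^2-d^2\ge B^6\eta+\tfrac34|y|^2.$$
The inner product in (13) is at most $3|y|$, and (14) gives $\phi_a\le5B^{-3}|y|^2$. So the left side is at most $|y|^2/2$.

All slacks are therefore at least $\eta$. Since $|w_j^*|\le4d^2$, we have $|\theta^*|\le B/2$. On $\mathbf E$, each constraint function has Lipschitz constant at most $B^2/\sigma_{S-1}^2=B^{6S-4}$. Thus $\Theta$ contains the ball of radius $B^{-15S}$ about $\theta^*$. Condition (1) follows from
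$$d\ln B^{15S+1}\le96Sd\ln d\le\Lambda.$$

*Step 3: a good point locates every true entry.* Let $\theta$ be good. It satisfies (12), since otherwise a violation probability would be $4\varepsilon_0$.

It also satisfies $B^{-3}\ell_{j,c_j}\le B^6\ell_{j-1,c_{j-1}}$. Otherwise, for the key of the true entry, (13) would fail whenever its inner product is nonnegative. By the symmetry of $e$, that node would have violation probability at least $2\varepsilon_0$.

By induction, $\ell_{j,c_j}(\theta)\le B^{9j}\eta\le\rho^2$. Adding (12) gives $|y-v|^2\le2\rho^2$ at the true entry. Consequently
$$|y-p|\le d\rho.\tag{15}$$

*Step 4: the key is hidden.* Fix a group $j$. Generate in advance, for every node, the infinite sequence of blank-or-informative choices and vectors $e$. Let $\mathcal U$ consist of these sequences, the algorithm's random seed, and all entries except the true entry of group $j$. The location of that entry is determined by the earlier groups. Its contents $(a^\star,p,A)$ are therefore independent of $\mathcal U$.

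For node $a$ of the group, let $\xi_a\in\mathbb R^b$ solve $\langle e,\xi_a\rangle=1$ for its first $b$ vectors $e$. The solution exists almost surely, is determined by $\mathcal U$, and has $|\xi_a|\ge1$.

The norm $|\xi_a|$ is at most the sum of the reciprocal distances from each of these vectors to the span of the others. Each distance is distributed as the absolute value of one coordinate of a uniform unit vector. It is therefore below $u$ with probability at most $u\sqrt b$. Taking $u=1/(16Sb^{3/2})$ shows that the event
$$\mathcal F=\{|\xi_a|\le\Xi\text{ for all }a\},\qquad\Xi=16Sb^{5/2},$$
has probability at least $15/16$. Note that $D\sqrt b\,\Xi\le16d^4$.

Define $\omega=(\tilde p_a,\tilde A_a)_{a\le S}$ by
$$(\tilde p_a,\tilde A_a)=\begin{cases}(p_a-B^{-3}|v|^2\xi_a,\ \ A_a-2B^{-1}\xi_av^T),&a=a^\star,\\ (p_a+B^{-1}\xi_a,\ \ A_a),&a\ne a^\star.\end{cases}\tag{16}$$
Consider the first $b$ informative samples of node $a$. By (11), the left side of (13) at the true entry equals
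$$\langle e,\ z_j+y_a-\tilde p_a+\rho\tilde A_ay\rangle+B^{-3}\ell_{j,c},\tag{17}$$
whether $a$ is the key or a decoy.

Translating the uniform law on a cube of side $s$ by a vector $\Delta$ changes it by at most $\|\Delta\|_1/s$ in total variation. Fix $\mathcal U$ in $\mathcal F$ and fix $a^\star$. Given $v$, the vector $p$ is uniform on a cube of side $\rho$. Removing the two shifts of the key in (16) therefore costs at most $3D\sqrt b\,\Xi/B$. The remaining shifts do not depend on $p$, which is uniform on the unit cube. Removing them costs at most $S\sqrt b\,\Xi/B$. The total is at most $64d^4/B\le1/16$.

Hence, given $\mathcal U$ in $\mathcal F$, the law of $(a^\star,\omega)$ is within total variation $1/16$ of a law under which $a^\star$ is uniform and independent of $\omega$.

On the other hand, a good point and $\omega$ together reveal the key. On $\mathcal F$, (15) and (16) give
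$$|y_{a^\star}-\tilde p_{a^\star}|\le(d+1)\rho<\frac1{2B},\qquad|y_a-\tilde p_a|\ge\frac1B-d\rho>\frac1{2B}\quad(a\ne a^\star).\tag{18}$$

*Step 5: counting samples.* A node is *opened* when it delivers its $(b+1)$st informative sample.

From $(\mathcal U,\omega)$ alone, simulate the algorithm as if every node of group $j$ were a decoy at the true entry, with parameters $(\tilde p_a-B^{-1}\xi_a,\tilde A_a)$. This reproduces all samples of the actual decoys. By (17), it also reproduces the first $b$ informative samples of the key. Samples of other groups are determined by $\mathcal U$. So the simulation agrees with the true run until the key is opened.

Let $\mathcal L$ list the first $\lfloor S/4\rfloor$ nodes of group $j$ opened in the simulation, or all opened nodes if there are fewer. If the simulation returns a point, add an index minimizing $|y_a-\tilde p_a|$. The list depends only on $(\mathcal U,\omega)$, so Step 4 gives
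$$\Pr(\mathcal F\cap\{a^\star\in\mathcal L\})\le\frac14+\frac1S+\frac1{16}\le\frac38.$$

Suppose that $\mathcal F$ holds, the true output is good, and the true run opens at most $S/4$ nodes of group $j$. If it opens the key, then $a^\star\in\mathcal L$. If it does not, the simulation returns the same point, and $a^\star\in\mathcal L$ by (18). Thus the probability of opening at most $S/4$ nodes of the group is at most $3/8+1/16+1/16=1/2$.

Each group therefore supplies at least $Sb/8$ informative samples in expectation. Summing over the $S$ groups gives
$$\sum_i\mathbb EN_i\ge\frac{S^2b}{32\varepsilon_0}\ge\frac{Sd}{192\varepsilon_0}.$$
This is an average over instances that all satisfy (1), so some instance attains it. Since $S\ge S_0/2$, the third term follows. ∎

## VI. CONCLUSION

Under strict feasibility, the node-wise guarantees of the distributed ellipsoid algorithm can be obtained with a sample budget in which the geometric term $\Lambda$ is paid once by the whole network. For equal accuracy levels and sampling access, in the range of Theorem 3, this budget is optimal up to a constant when $\Lambda=O(d+\sum_i\ln(1/\delta_i))$. It is optimal up to $O(\ln d)$ when $\Lambda\le d\sqrt n\ln d$.

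Two gaps remain. We do not know whether the factor $\ln d$ can be removed from (10). For larger $\Lambda$, the geometric term lies between orders $d\sqrt n$ and $\min\{\Lambda,nd\}$, and its exact order is open.
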